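# Bottleneck Labeled Connectivity: From Paths to Survivable Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bottleneck labeled problem, the edges of a graph carry weights and one of $q$ colors, and we seek a feasible subgraph whose heaviest color is as light as possible. Hassin, Monnot and Segev gave square-root approximations for unweighted $s$-$t$ paths. We treat arbitrary edge-connectivity requirements in weighted undirected graphs. For every fixed $\epsilon>0$, we give a deterministic polynomial-time algorithm with ratio $O(\log^{2+\epsilon}q+\log q\log R)$, where $R$ is the largest requirement. In particular, Steiner trees and Steiner forests admit a ratio of $O(\log^{2+\epsilon}q)$, whatever the number of vertices and terminals. For a single path, directed or undirected, with unit weights, we pick $O(\mathrm{OPT}\cdot\log^{2+\epsilon}(n/\mathrm{OPT}))$ edges of any color.

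## 1 Introduction

Consider a graph $G=(V,E)$ with $n$ vertices and $m$ edges, each having a nonnegative rational weight and one of $q$ colors. Give edge $e$ the vector $c(e)\in\mathbb Q_+^q$ that holds its weight in the coordinate of its color, and put $c(F)=\sum_{e\in F}c(e)$. Following [11], *WL-min-max* $\mathcal P$ is the problem of minimizing $\max_i c_i(F)$ over edge sets $F$ with property $\mathcal P$. The unit-weight case is *UL-min-max* $\mathcal P$, and OPT is the optimal value. Our proofs allow arbitrary vectors $c(e)\in\mathbb Q_+^q$, so they also cover robust optimization with $q$ scenarios.

In *WL-min-max survivable network*, $G$ is undirected and every pair of vertices has an integer requirement $\mathrm{req}(u,v)\le R$. The set $F$ must contain $\mathrm{req}(u,v)$ edge-disjoint $u$-$v$ paths for each pair, and no edge may be bought twice. The case $R=1$ includes $s$-$t$ path, Steiner tree and Steiner forest.

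Throughout, $\epsilon\in(0,1]$ is fixed, and we may assume that $1/\epsilon$ is an integer. Hidden constants depend on $\epsilon$, and running times have degree $O(1/\epsilon)$. Inside $O(\cdot)$, $\log x$ means $\log_2(x+2)$.

### 1.1 Our results

**Labeled bottleneck survivable network.** Previous work:

1. The approximation theorems of [11] concern one path or a spanning tree. For general requirements, adding up the coordinates and running Jain's algorithm [12] gives ratio $2q$.
2. Taziki and Vakilian [18] record a ratio linear in $q$ as the best guarantee for multi-criteria network design. They obtain a randomized $O(\log q)$-approximation for raising the edge connectivity of a whole graph by one.
3. Vector-cost Steiner trees have been approximated in quasi-polynomial time [16]. For labeled spanning trees, [11] gives $O(\log n)$, and a constant ratio follows from [15]. We do not improve the spanning tree case.

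New result: WL-min-max survivable network has a deterministic polynomial-time $O(\log^{2+\epsilon}q+\log q\log R)$-approximation (Theorem 8).

**Labeled bottleneck $s$-$t$ path.** Previous work:

1. With unit weights, the algorithms of [11] use $O(\sqrt{n\mathrm{OPT}})$ edges per color in undirected graphs, and $O(\sqrt{m\mathrm{OPT}})$ in directed graphs.
2. For vector costs, polynomial time gives $O(\sqrt{n\log q/\log\log q})$ [13], and $O(n^\epsilon)$ when $q$ is polynomial in $n$ [4]. Li, Xu and Zhang [14] obtain $O(\log n\log q)$ in quasi-polynomial time. The gap between the two time regimes is discussed in [3].
3. For vector costs, Carlson, Makarychev and Mosenzon [5] prove a hardness factor of $\Omega(\log^2n/(\log\log n)^4)$ for deterministic algorithms, assuming $\mathrm{NP}\not\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$.

New result: in directed and undirected graphs, WL-min-max $s$-$t$ path has a deterministic polynomial-time $O(\log^{2+\epsilon}q)$-approximation. With unit weights, the ratio is $O(\log^{2+\epsilon}\min\{q,n/\mathrm{OPT}\})$ (Theorem 7).

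### 1.2 Related work

**Paths.** The algorithms of [14, 4] recursively split the optimal path and condition on all enclosing split points, which causes their quasi-polynomial size. We also use a hierarchy of scales. However, we remember approximate cost vectors instead of split points, and a volume argument bounds their number. The exponential potential comes from online routing [1]. The telescoping of volumes is in the spirit of [2, 7], and the chaining in Lemma 6 resembles the Rademacher–Menshov inequality.

**Connectivity.** Augmenting in order of decreasing deficiency is due to Goemans et al. [8]. Cores and halo families are established tools [6, 17]. Lemma 9 uses Jain's uncrossing [12] in the presence of budget constraints, a setting studied for other problems in [9].

## 2 Arbitrary Number of Colors: A Path Subroutine

Both results rest on the following theorem. It finds a path that increases a given exponential potential only slightly. We write $\mathbf 1$ for the all-ones vector and $\circ$ for the coordinatewise product. Vector inequalities, absolute values and positive parts are also taken coordinatewise.

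**Theorem 1.** *For every integer $\Lambda\ge16$ there is a rational $\eta\le 1/100$, with $1/\eta=O(\log^{1+\epsilon}\Lambda)$, for which the following holds. Given a digraph with costs $c$, vertices $s,t$, a positive rational vector $w$ and a rational $\beta\in(0,1]$, a deterministic algorithm either fails or returns an $s$-$t$ path $Q$ and a rational vector $\alpha$ with*
$$\alpha_i\ge e^{\eta c_i(Q)/2}\ \text{ for all } i,\qquad \sum_i w_i\alpha_i\le(1+100\eta\beta)\sum_i w_i. \tag{1}$$
*It does not fail if some $s$-$t$ path $P^*$ satisfies*
$$c(P^*)\le\mathbf 1,\qquad \sum_i c_i(P^*)\le\Lambda,\qquad \sum_i w_ic_i(P^*)\le\beta\sum_iw_i. \tag{2}$$
*Its running time is polynomial in the input size, $\Lambda$ and $1/\beta$. The encoding length of $\alpha$ has a polynomial bound that does not depend on $w$.*

### 2.1 Profiles and cells

**Parameters.** Put
$$L=\lceil\log_2\Lambda\rceil,\quad I=\lceil\log_2L\rceil,\quad J=I+1,\quad b=\max\{\lceil\sqrt{2J}\rceil,\lceil L^{\epsilon/4}\rceil\},\quad r_\ell=b^\ell .$$
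Let $D$ be the least integer with $r_D^2\ge\Lambda$, and let $g$ be the least integer with $b^g\ge30\sqrt D$. Then $1\le D\le L$ and $g=O(1/\epsilon)$. Set
$$\eta=\frac{1}{10^8Db^2J^2},$$
which has the required order of magnitude.

Rescale $w$ so that $W=\sum_iw_i$ equals $\Lambda/(100\eta\beta)$. In this section $\langle x,y\rangle=\sum_iw_ix_iy_i$, and $\|\cdot\|$ is the associated norm. We call $\|x\|^2$ the *energy* of $x$, and use the metric
$$d(x,y)=\max\Big\{\|x-y\|,\ \big|\|x\|^2-\|y\|^2\big|^{1/2}\Big\}.$$

Let $U=W+300Dr_D^2$. Delete every arc that has a cost coordinate above 1. Subdivide each remaining arc into $\lceil 6U\rceil$ arcs that share its cost equally. Let $n'$ be the resulting number of vertices, and put $\delta=1/(2n')$.

**Profiles.** For a walk $Q$ in the subdivided graph, let $\alpha_i(Q)=\prod_{e\in Q}(1+\eta c_i(e))$. Note that $\alpha_i(Q)\ge e^{\eta c_i(Q)/2}$. A *profile* at $v$ is a convex combination of vectors $\alpha(Q)$ of $s$-$v$ walks. Every profile is at least $\mathbf 1$. The *extension* of a profile $x$ along an arc $e$ is $x\circ(\mathbf 1+\eta c(e))$. If $\|x\|^2\le U$, extension raises the energy by at most
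$$3\eta\sum_iw_ic_i(e)x_i^2\le\tfrac12. \tag{3}$$

**Cells.** The algorithm grows a rooted tree of *cells*. The root has level $D$, a child is one level below its parent, and the lowest level is 0. Each cell $C$ has a *center* $a_C\ge\mathbf 1$, and the root has center $\mathbf 1$. Each other cell also has a *type* in $\{0,\dots,I\}$.

The *region* of a level-$\ell$ cell with center $a$ consists of the vectors $x$ that lie in the region of its parent, if it has one, and satisfy
$$\|(a-x)_+\|\le17r_\ell,\qquad \langle a,x-a\rangle\ge-289r_\ell^2,\qquad \|x\|^2\le\|a\|^2+300Dr_\ell^2. \tag{4}$$
Regions are convex, and extension preserves the first two conditions. The identity $\|x-a\|^2=\|x\|^2-\|a\|^2-2\langle a,x-a\rangle$ gives two further properties.

- **(R1)** Every $x$ in the region has $d(x,a)\le30\sqrt D\,r_\ell$. Any two energies in the region differ by at most $900Dr_\ell^2$.
- **(R2)** If $x$ lies in the parent's region and $d(x,a)\le17r_\ell$, then $x$ lies in the region.

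Each vertex $v$ keeps a *pool* of profiles, from which nothing is ever removed. Let $m_C(v)$ be the least-energy profile of this pool in the region of $C$, if there is one. Ties go to the oldest profile.

A vertex $v$ is *active* in the root if $m_{\rm root}(v)$ exists. It is active in a level-$\ell$ cell $C$ with parent $A$ if it is active in $A$, the profile $m_C(v)$ exists, and
$$\mathrm{gap}(C,v):=\|m_C(v)\|^2-\|m_A(v)\|^2\le r_\ell^2.$$
The algorithm records in $\mathrm{Act}(C)$ the vertices that have been found active in $C$ so far.

**Capacities.** Let $T$ be the least integer with $T^{2^I}>n'$, and put $N_\tau=T^{2^{I-\tau}}$ for $0\le\tau\le I$. Thus $N_\tau=N_{\tau+1}^2$ and $n'<N_0\le4\Lambda^2n'$.

Cells of level at least $D-g$ have *capacity* $\kappa=N_0$. For any other cell $Z$, let $C$ be its ancestor $g$ levels up, let $\tau$ be the type of $C$, and let $A$ be the parent of $C$. Set
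$$\kappa(Z)=\kappa(A)/N_{\tau+1}\ \text{ if }\tau<I,\qquad \kappa(Z)=\kappa(A)\ \text{ if }\tau=I. \tag{5}$$
A cell $Z$ is *full* if $|\mathrm{Act}(Z)|\ge\kappa(Z)$. Cells of level at least $D-g$ are never full.

**The algorithm.** Initially the tree consists of the root, and the only profile is $\mathbf 1$ at $s$.

1. The *candidates* for a pair $(C,v)$ are the extensions of $m_C(u)$ along arcs $(u,v)$, and the midpoints of $m_C(v)$ with other profiles of the pool of $v$ in the region of $C$. Add a candidate to the pool of $v$ if it lies in the region of $C$, and either $m_C(v)$ does not exist or the candidate has energy below $\|m_C(v)\|^2-\delta$. Repeat while possible.
2. For every cell $C$, add its active vertices to $\mathrm{Act}(C)$.
3. Every non-full cell $A$ of level $\ell+1\ge1$ receives the following requests.
   - (a) For each $v$ active in $A$: a child of type 0 centered at $m_A(v)$.
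   - (b) For each child $C$ of type $\tau<I$ and each full cell $Z$ lying $g$ levels below $C$: a child of type $\tau+1$ centered at $a_Z$.

   Process the requests one at a time. Grant a request unless $A$ already has a child of that type whose center is within distance $12r_\ell$ of the requested one.
4. If some request was granted, return to step 1. Otherwise, succeed if $m_{\rm root}(t)$ exists and has energy at most $W+\Lambda$, and fail if not.

**Lemma 2.** *At the end of step 1, every profile $x$ in the pool of $v$ that lies in the region of $C$ satisfies*
$$d(x,m_C(v))^2\le2\big(\|x\|^2-\|m_C(v)\|^2+1\big).$$

*Proof.* Put $y=m_C(v)$. The midpoint of $x$ and $y$ has energy at least $\|y\|^2-\delta$. By the parallelogram law, $\|x-y\|^2\le2(\|x\|^2-\|y\|^2)+4\delta$. The same bound clearly holds for the difference of the energies. □

**Lemma 3.** *Let $C$ be a level-$\ell$ cell with parent $A$, and let $Z$ lie $g$ levels below $C$. If $v$ is active in $Z$ at the end of step 1, then $d(m_A(v),a_Z)\le5r_\ell$.*

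*Proof.* By Lemma 2, the profile at $v$ moves by at most $2r_j$ when we pass from a level-$j$ cell in which $v$ is active to its parent. Hence $d(m_A(v),m_Z(v))\le2\sum_{j\le\ell}r_j\le4r_\ell$. By (R1), $d(m_Z(v),a_Z)\le30\sqrt D\,r_{\ell-g}\le r_\ell$. □

### 2.2 Running time

**Lemma 4.** *The algorithm creates at most $(n'\Lambda)^{O(1/\epsilon)}$ cells.*

*Proof.* Let $M=1+900Db^2$. We first show that a cell $A$ of level $\ell+1$ has at most $MN_\tau$ children of type $\tau$.

Call $v\in\mathrm{Act}(A)$ a *witness* of a child if, at the end of some execution of step 1, $m_A(v)$ was within distance $5r_\ell$ of the child's center. When it is created, a child of type $\tau$ has at least $\kappa(A)/N_\tau$ witnesses. For $\tau=0$, the vertex named in the request suffices, since $\kappa(A)\le N_0$. For $\tau>0$, the request comes from a full cell $Z$ with $\kappa(Z)=\kappa(A)/N_\tau$, and Lemma 3 makes all of $\mathrm{Act}(Z)$ witnesses.

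Centers of equal type are more than $12r_\ell$ apart. So if $v$ witnesses two of them, the two corresponding values of $m_A(v)$ are more than $2r_\ell$ apart. The earlier value is still in the pool when the later one is taken. By Lemma 2, their energies differ by more than $2r_\ell^2-1\ge r_\ell^2$. By (R1), $v$ therefore witnesses at most $M$ children of each type. Whenever a child is created we have $|\mathrm{Act}(A)|<\kappa(A)$, and double counting gives the bound $MN_\tau$. We also see that every cell with a child has capacity above 1.

Next, fix a level $\ell_0$ and a sequence of types $\tau_{D-1},\dots,\tau_{\ell_0}$ that occurs along a branch from the root. The sequence determines the capacities $\kappa_\ell$ along the branch, and $1<\kappa_\ell\le N_0$ for $\ell>\ell_0$. For $\ell_0+g<\ell<D$, rule (5) gives
$$N_{\tau_\ell}\le T\,(\kappa_{\ell+1}/\kappa_{\ell-g})^2.$$
The product of the ratios $\kappa_{\ell+1}/\kappa_{\ell-g}$ telescopes to at most $N_0^{g+1}$. At most $g+1$ levels remain, and each has $N_{\tau_\ell}\le N_0$. Since $T^D\le N_0$, at most $M^DN_0^{3g+4}$ level-$\ell_0$ cells share this sequence.

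There are at most $(J+1)^D$ sequences. Finally, $(J+1)M=L^{O(1)}$ and $D\le1+2L/(\epsilon\log_2L)$, so $((J+1)M)^D=\Lambda^{O(1/\epsilon)}$. □

Each pair $(C,v)$ causes at most $1+U/\delta$ insertions. An insertion multiplies a common denominator of the profiles by at most an integer of polynomial length. Hence the algorithm runs in polynomial time.

Suppose that it succeeds, with $z=m_{\rm root}(t)$. Trace the derivation of $z$ backwards while carrying a linear functional, initially $x\mapsto\sum_iw_ix_i$. At a midpoint, move to the parent profile with the smaller value. At an extension, multiply the coefficients by the factors of the arc. This yields an $s$-$t$ walk $Q$ with
$$\sum_iw_i\alpha_i(Q)\le\sum_iw_iz_i\le\|z\|^2\le W+\Lambda=(1+100\eta\beta)W.$$
Remove the cycles of $Q$ and return it with $\alpha=\alpha(Q)$. This gives (1). The vector $\alpha$ is a product of at most $n'$ factors that do not depend on $w$, which bounds its length.

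### 2.3 Following the optimal path

It remains to show that the algorithm succeeds under (2). We fix the final tree and pools, and describe a process that is used only in the analysis.

The process holds a vertex $v$ of the subdivided path $P^*$ and a *stack*, which is a branch of the tree starting at the root. Its *current profile* is $x=m_Z(v)$, where $Z$ is the last cell of the stack. It starts at $s$ with the root alone, so initially $x=\mathbf 1$.

A *visit* is the period between pushing a cell and popping it. The root has a single visit, which lasts throughout. Advancing along an arc $e$ incurs the *charge*
$$\gamma=\delta+3\eta\sum_iw_ic_i(e)x_i^2,$$
which is at most 1 by (3). The *load* of a visit is the charge incurred during it so far, and $\Gamma$ is the total charge.

As soon as $v=t$ or $\Gamma\ge\Lambda$, the process pops all non-root cells and stops. Until then, it makes the first applicable move below. Cells are always popped one at a time, from the end of the stack.

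- **Exit.** Suppose that a non-root cell $C$ of level $\ell$ on the stack has $\mathrm{gap}(C,v)>r_\ell^2$, or its visit has load at least $Dr_\ell^2$. Pop $C$ together with the cells below it.
- **Promote.** Suppose that the last cell $Z$ is full. Let $C$ be its ancestor $g$ levels up, with level $\ell$, type $\tau$ and parent $A$. Pop $C$ and the cells below it. Push a child of $A$ of type $\tau+1$ whose center is within distance $12r_\ell$ of $a_Z$.
- **Descend.** If the last cell has level $\ell+1\ge1$, push a child of type 0 whose center is within distance $12r_\ell$ of $x$.
- **Advance.** Move $v$ along the next arc of $P^*$.

**Lemma 5.** *The process is well defined and stops. At a level-$\ell$ push, the current profile does not change and lies within distance $17r_\ell$ of the new center. A pop lowers the energy by the gap of the popped cell, and an advance raises it by at most its charge. If $h_\ell$ is the number of level-$\ell$ visits, then*
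$$S:=\sum_{\ell<D}h_\ell r_\ell^2\le10J\Lambda. \tag{6}$$

*Proof.* Children are pushed only onto non-full cells, so only the last cell of the stack can be full. When Exit does not apply, $v$ is active in every cell of the stack.

The child needed by Descend exists, because request 3(a) was refused in the last round. In Promote, we must have $\tau<I$. Otherwise $\kappa(Z)=\kappa(A)$, and $\mathrm{Act}(Z)\subseteq\mathrm{Act}(A)$ would make $A$ full. Hence request 3(b) was made and refused, and the needed child exists. By Lemma 3, its center is within distance $17r_\ell$ of $m_A(v)$. In both moves, (R2) shows that the parent's best profile at $v$ is also the child's.

Now consider Advance. For each level-$\ell$ cell on the stack, with center $a$, the current energy is at most $\|a\|^2+289r_\ell^2$ plus the load of its visit. That load is below $Dr_\ell^2$. By (3), the extension of $x$ satisfies (4) for every cell on the stack. Since step 1 cannot add it, the best profile at the next vertex exists and exceeds it in energy by at most $\delta$. The claim about pops is the definition of the gap.

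We prove (6) for every finite initial part of the process. This also shows that the process stops. We always have $\Gamma<\Lambda+1\le2\Lambda$. The energy starts at $W$ and never falls below $W$, so the gaps of all popped cells sum to at most $\Gamma$.

Let $p_\ell$ count the Exit moves whose cell $C$ has level $\ell$. Exits caused by a gap contribute at most $\Gamma$ to $\sum_\ell p_\ell r_\ell^2$. Exits caused by load contribute at most $\Gamma/D$ per level. Thus $\sum_\ell p_\ell r_\ell^2\le4\Lambda$.

A Descend into level $\ell$ directly follows either the start of a level-$(\ell+1)$ visit or an Exit at level $\ell$. The cell it pushes is replaced by promotion at most $I$ times in succession. Hence $h_\ell\le J(h_{\ell+1}+p_\ell)$, with $h_D=1$. Multiplying by $r_\ell^2$ and summing gives
$$S\le J\big(S/b^2+r_{D-1}^2+4\Lambda\big).$$
Since $b^2\ge2J$ and $r_{D-1}^2<\Lambda$, inequality (6) follows. □

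**Lemma 6.** *The process stops with $\Gamma<\Lambda$.*

*Proof.* Let $z$ be the final profile. Consider a non-root visit $X$ to a level-$\ell$ cell with center $a$. Let $x^{\rm in}$ be the profile at its push, and let $x^{\rm out}$ and $y$ be the profiles just before and just after its pop. Define
$$\Delta_X=|x^{\rm in}-a|+(a-x^{\rm out})_++|x^{\rm out}-y|.$$
Both $x^{\rm in}$ and $x^{\rm out}$ are at most $y+\Delta_X$. By Lemma 5, condition (4) and Lemma 2, we have $\|\Delta_X\|\le34r_\ell+\sqrt{2\,\mathrm{gap}+2}$, where the gap is taken at the pop. Hence $\|\Delta_X\|^2\le2316r_\ell^2+4\,\mathrm{gap}$, and (6) gives
$$\sum_X\|\Delta_X\|^2\le24000J\Lambda. \tag{7}$$

The *sub-visits* of a visit are the visits one level lower that occur during it. Advances happen only at level 0. So the profile $y$ of a sub-visit is the profile $x^{\rm in}$ of the next sub-visit. For the last sub-visit, it is the profile $x^{\rm out}$ of the enclosing visit, or $z$ if that visit is the root's.

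Fix an advance, and let $X_0,\dots,X_D$ be the visits that contain it. Let $\mathcal X$ be the set of all sub-visits of $X_1,\dots,X_D$, and call $|\mathcal X|$ the *length* of the advance. Let $\hat x$ be the profile $x^{\rm in}$ of $X_0$. Chaining the inequalities above from level 0 upwards gives
$$\hat x\le z+\sum_{X\in\mathcal X}\Delta_X. \tag{8}$$

Every level-$\ell$ visit has load at most $2Dr_\ell^2$. Therefore
$$\sum_{\text{advances}}\gamma\cdot\text{length}\le\sum_{\ell<D}2Dr_{\ell+1}^2h_\ell\le20Db^2J\Lambda.$$
Put $k=40Db^2J$. Advances of length above $k$ have total charge at most $\Lambda/2$.

Consider an advance of length at most $k$, with current profile $x$. By (8) and the Cauchy–Schwarz inequality,
$$x_i^2\le4\Big(1+(x_i-\hat x_i)^2+(z_i-1)^2+k\sum_X\Delta_{X,i}^2\Big),$$
where the sum runs over all non-root visits. By (R1), $\|x-\hat x\|^2\le3600D$. Since $z\ge\mathbf 1$, we also have $\|z-\mathbf 1\|^2\le\|z\|^2-W\le2\Lambda$.

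Multiply the bound on $x_i^2$ by $3\eta w_ic_i(e)$, and sum over $i$ and over these advances. For the first term we use the third condition of (2), for the second term the second condition, and for the last two terms the first condition. There are at most $n'$ advances. By (7), their total charge is at most
$$\tfrac12+12\eta\big(\beta W+3600D\Lambda+2\Lambda+24000kJ\Lambda\big)\le\tfrac12+0.12\Lambda+0.12\Lambda<\Lambda/2.$$
Together with the long advances, this gives $\Gamma<\Lambda$. □

By Lemma 6, the process stops at $t$. By Lemma 5, $\|m_{\rm root}(t)\|^2\le W+\Gamma<W+\Lambda$. So the algorithm succeeds, and Theorem 1 is proved.

## 3 Arbitrary Number of Colors: $s$-$t$ Paths

**Scaling.** Here and in Section 4, let $\theta$ be the least value for which the edges with $\max_ic_i(e)\le\theta$ contain a feasible solution. Then $\theta\le\mathrm{OPT}\le m\theta$, and the case $\theta=0$ is trivial. We try dividing the costs by each of $\theta,2\theta,\dots,2^{\lceil\log_2m\rceil}\theta$, discard the runs that fail, and keep the best solution. We may therefore assume that $1/2\le\mathrm{OPT}\le1$.

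**Theorem 7.** *In directed or undirected graphs, WL-min-max $s$-$t$ path can be approximated within $O(\log^{2+\epsilon}\lambda)$ in deterministic polynomial time. Here $\lambda=\sum_ic_i(P^*)/\mathrm{OPT}\le q$ for an optimal path $P^*$. With unit weights, $\lambda\le n/\mathrm{OPT}$.*

*Proof.* Replace each undirected edge by two opposite arcs. By trying powers of two, obtain $\Lambda\ge16$ with $\lambda\le\Lambda\le\max\{16,2\lambda\}$. Apply Theorem 1 with $w=\mathbf 1$ and $\beta=\min\{1,\Lambda/q\}$, so that $P^*$ satisfies (2).

By (1), $\sum_i(\alpha_i-1)\le100\eta\beta q\le\Lambda$, and every term is nonnegative. Thus $c_i(Q)\le(2/\eta)\ln(1+\Lambda)$ for all $i$. □

## 4 Arbitrary Number of Colors: Survivable Networks

**Theorem 8.** *In undirected graphs with requirements at most $R$, WL-min-max survivable network can be approximated within $O(\log^{2+\epsilon}q+\log q\log R)$ in deterministic polynomial time.*

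Fix an optimal solution $F^*$, so that $c(F^*)\le\mathbf 1$ after scaling. Feasibility lets us assume $R\le m$.

### 4.1 Cores and halos

For $A\subseteq V$, let $f(A)$ be the largest requirement of a pair separated by $A$, or 0 if there is no such pair. Let $\partial_F(A)$ be the set of edges of $F$ with exactly one end in $A$. The *deficiency* of $A$ is $\mathrm{def}(A)=f(A)-|\partial_F(A)|$, and $F$ is feasible exactly when no deficiency is positive.

We use the standard fact that deficiency is weakly supermodular [8, 12]. That is, for all $A,B\subseteq V$,
$$\mathrm{def}(A)+\mathrm{def}(B)\le\max\{\mathrm{def}(A\cap B)+\mathrm{def}(A\cup B),\ \mathrm{def}(A\setminus B)+\mathrm{def}(B\setminus A)\}.$$

The algorithm runs in phases $j=R,\dots,1$. During phase $j$, all deficiencies are at most $j$. Let $\mathcal F$ be the family of sets of deficiency $j$ with respect to the current $F$. Every member of $\mathcal F$ is crossed by at least $j$ edges of $F^*\setminus F$. Moreover,
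$$A,B\in\mathcal F\ \Longrightarrow\ A\cap B,\,A\cup B\in\mathcal F\ \text{ or }\ A\setminus B,\,B\setminus A\in\mathcal F. \tag{9}$$

A *core* is a minimal member of $\mathcal F$. By (9), each core is contained in or disjoint from each member of $\mathcal F$. In particular, the cores are pairwise disjoint.

The *halo* of a core $K$ consists of the members of $\mathcal F$ that contain $K$ and no other core. If $A$ and $B$ belong to this halo, then $A\setminus B$ contains no core, so it is not in $\mathcal F$. Hence the halo is closed under intersection and union.

**The digraph $G_K$.** Choose a source $s\in K$ and add a new sink $t$. For each $v\in V$, let $A_v$ be the smallest member of the halo that contains $v$. Add zero-cost arcs from $v$ to all vertices of $A_v$, or to $t$ if $A_v$ does not exist. Finally, add both orientations of every edge $e\notin F$, each of cost $c(e)$.

The members of the halo are exactly the sets that contain $s$, avoid $t$, and are closed under the zero-cost arcs of the first kind. Consequently, a set of new edges crosses every member of the halo if and only if it completes these arcs to an $s$-$t$ path.

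All these objects are computable in polynomial time. Indeed, $\mathcal F$ consists of the minimum $u$-$u'$ cuts of $(V,F)$, over the pairs whose connectivity is $\mathrm{req}(u,u')-j$. Each core is the smallest such cut for some ordered pair. Each $A_v$ is the smallest such cut containing $s$ and $v$, again for some ordered pair. Maximum flow computations find all these candidates.

### 4.2 The algorithm

For a budget vector $B$, consider the linear system
$$x_e\ge0\ \ (e\notin F),\qquad x(\partial_{E\setminus F}(A))\ge1\ \ (A\in\mathcal F),\qquad \sum_{e\notin F}x_ec(e)\le B. \tag{10}$$
To separate its cut constraints, give the edges of $F$ capacity 1 and the other edges capacity $x_e$. Then check that each pair described above has a minimum cut of at least $\mathrm{req}(u,u')-j+1$. A vertex of (10) can therefore be found in polynomial time [10].

1. $F\leftarrow\emptyset$, $w\leftarrow\mathbf 1$, $\Lambda\leftarrow\max\{16,q\}$.
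2. For $j=R,\dots,1$:
   - (a) Set $B\leftarrow\mathbf 1/j$. While $\mathcal F\neq\emptyset$, find a vertex $x$ of (10). If all $x_e<1/5$, go to (b). Otherwise add an edge with $x_e\ge1/5$ to $F$, and set $B\leftarrow B-x_ec(e)$.
   - (b) While $\mathcal F\ne\emptyset$, let $\nu$ be the number of cores. Apply Theorem 1 to each $G_K$, with the current $w$ and $\beta=\min\{1,4/(j\nu)\}$. Take any successful run, add the edges of $G$ used by its path to $F$, and set $w\leftarrow w\circ\alpha$.
3. Return $F$.

The system (10) is feasible at the start of step 2(a), as witnessed by the indicator vector of $F^*\setminus F$ divided by $j$. After an edge is added, the remaining coordinates of $x$ are still feasible. Each added edge costs at most five times the amount removed from $B$. So in phase $j$, step 2(a) adds cost at most $5/j$ in every coordinate.

**Lemma 9.** *At the end of step 2(a), there are at most $q$ cores.*

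*Proof.* Assume that $\mathcal F\neq\emptyset$. Let $x$ be the last vertex computed, and let $E'$ be its support. Call $A\in\mathcal F$ *tight* if its constraint holds with equality, and let $\chi_A$ be the indicator vector of $\partial_{E'}(A)$.

We recall Jain's uncrossing argument. If $A$ and $A'$ are tight, then so are the two sets supplied by (9), and their vectors sum to $\chi_A+\chi_{A'}$. This follows from the submodular and posimodular identities for cuts, since $x$ is positive on $E'$.

Take a maximal laminar family of tight sets, and suppose that it does not span all tight vectors. Choose a tight set $A$ outside the span that overlaps the fewest members, where two sets overlap if they intersect and neither contains the other. By maximality, $A$ overlaps some member. Uncrossing them gives a tight set outside the span that overlaps fewer members, a contradiction.

Thus some laminar family $\mathcal L$ of tight sets gives a basis of the tight vectors. Since $x$ is a vertex and there are $q$ budget constraints,
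$$|E'|\le|\mathcal L|+q.$$

The *part* of $A\in\mathcal L$ is $A$ minus its children in $\mathcal L$. Each core lies in a single part or outside all parts. Let $\nu$ be the number of cores. Let $\mu$ count the members of $\mathcal L$ that have exactly one child and no core in their part.

Every leaf of $\mathcal L$ has a core in its part, and the members with several children are no more numerous than the leaves. Hence $|\mathcal L|\le2\nu+\mu$.

Each core contains at least six ends of edges of $E'$, because all $x_e<1/5$. Next, suppose that $A$ has a single child $A'$. The two cuts are different and have equal $x$-weight, so each has an edge that the other lacks. Both of these edges have an end in $A\setminus A'$. Counting ends gives $2|E'|\ge6\nu+2\mu$.

Altogether, $3\nu+\mu\le2\nu+\mu+q$, and so $\nu\le q$. □

**Lemma 10.** *In every iteration of step 2(b), some run succeeds and the number of cores decreases.*

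*Proof.* Give each edge the length $\omega(e)=\sum_iw_ic_i(e)$. Restrict every $G_K$ to its auxiliary zero-cost arcs and the arcs of $F^*\setminus F$. Let $\mathrm{dist}_K$ denote distance from the source in this digraph, and put $\sigma=\min_K\mathrm{dist}_K(t)$. This is finite, since $F^*\setminus F$ crosses every member of $\mathcal F$. We claim that
$$\sigma\le4\omega(F^*)/(j\nu). \tag{11}$$

We first show that the balls $\{v:\mathrm{dist}_K(v)<\sigma/2\}$ are pairwise disjoint. Suppose that $v$ lies in the balls of $K$ and $K'$. Let $P$ be the set of edges of $G$ on the two shortest paths to $v$. Any member of either halo that $P$ does not cross must contain $v$.

Since $\omega(P)<\sigma$, there is an uncrossed set $A$ in the halo of $K$, and an uncrossed set $A'$ in the halo of $K'$. Their intersection contains no core, so (9) gives $A\setminus A'\in\mathcal F$. This set belongs to the halo of $K$, is not crossed by $P$, and omits $v$. This is a contradiction.

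For $0\le\theta<\sigma/2$, the set $\{v:\mathrm{dist}_K(v)\le\theta\}$ belongs to the halo of $K$, so at least $j$ edges of $F^*\setminus F$ cross it. For a fixed core, an edge $e$ crosses these sets for a range of $\theta$ of length at most $\omega(e)$. By disjointness, it does so for at most two cores. Integrating over $\theta$ and summing over the cores gives $j\nu\sigma/2\le2\omega(F^*)$, which is (11).

A simple path $P^*$ attaining $\sigma$ uses each edge of $F^*$ at most once. Thus $c(P^*)\le\mathbf 1$ and $\sum_ic_i(P^*)\le\Lambda$. Also $\sigma\le\omega(F^*)\le\sum_iw_i$, so (11) gives $\sigma\le\beta\sum_iw_i$. Condition (2) holds, and the corresponding run succeeds.

The edges returned by any successful run cross the whole halo of its core $K$. The new cores are disjoint members of the old family, and each contains an old core. None of them contains $K$ as its only old core. Hence there are at most $\nu-1$ new cores. □

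*Proof of Theorem 8.* Phase $j$ ends with all deficiencies below $j$, so the final set $F$ is feasible. By Lemmas 9 and 10, the values of $\nu$ within a phase are distinct and at most $q$. There are thus at most $Rq$ iterations of step 2(b), each with $1/\beta\le Rq$. The encoding length of $w$ grows by a polynomial amount per iteration, so the running time is polynomial.

Write $H_k=\sum_{i\le k}1/i$. By the second inequality of (1), the final weights satisfy
$$\sum_iw_i\le q\prod_{j\le R}\prod_{\nu\le q}\Big(1+\frac{400\eta}{j\nu}\Big)\le q\,e^{400\eta H_RH_q}.$$
By the first inequality of (1), the edges added in step 2(b) have total cost at most $(2/\eta)\ln w_i$ in coordinate $i$. Adding the cost of step 2(a), we obtain, for every $i$,
$$c_i(F)\le\frac2\eta\ln q+800H_RH_q+5H_R=O(\log^{2+\epsilon}q+\log q\log R).$$
Since $\mathrm{OPT}\ge1/2$, the theorem follows. □

## References

1. J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *Journal of the ACM*, 44(3):486–504, 1997.
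2. B. Awerbuch and D. Peleg. Sparse partitions. In *31st FOCS*, 1990.
3. É. Bamas, B. Laekhanukit, S. Li, and L. Rohwedder. Improving the state-of-the-art for Directed Steiner Tree is not harder than for Santa Claus or Directed Telephone Multicast. arXiv:2612.28993, 2026.
4. É. Bamas, S. Li, and L. Rohwedder. Randomized rounding over dynamic programs. arXiv:2511.03490, 2025.
5. C. Carlson, Y. Makarychev, and R. Mosenzon. Hardness of approximation for shortest path with vector costs. In *SODA*, pages 3905–3935, 2026.
6. J. Fakcharoenphol and B. Laekhanukit. An $O(\log^2k)$-approximation algorithm for the $k$-vertex connected spanning subgraph problem. *SIAM Journal on Computing*, 41(5), 2012.
7. J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69(3):485–497, 2004.
8. M. X. Goemans, A. V. Goldberg, S. Plotkin, D. B. Shmoys, É. Tardos, and D. P. Williamson. Improved approximation algorithms for network design problems. In *5th SODA*, 1994.
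9. F. Grandoni, R. Ravi, M. Singh, and R. Zenklusen. New approaches to multi-objective optimization. *Mathematical Programming*, 146:525–554, 2014.
10. M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
11. R. Hassin, J. Monnot, and D. Segev. The complexity of bottleneck labeled graph problems. In *33rd WG*, pages 328–340, 2007. Full version in *Algorithmica*, 58(2):245–262, 2010.
12. K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, 21(1):39–60, 2001.
13. A. Kasperski and P. Zieliński. Approximating the shortest path problem with scenarios. *Theoretical Computer Science*, 1025, 2025.
14. S. Li, C. Xu, and R. Zhang. Polylogarithmic approximations for robust $s$-$t$ path. In *51st ICALP*, article 106, 2024.
15. A. Linhares, N. Olver, C. Swamy, and R. Zenklusen. Approximate multi-matroid intersection via iterative refinement. *Mathematical Programming*, 183, 2020.
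16. Y. Makarychev, M. Ovsiankin, and E. Tani. Approximation algorithms for $\ell_p$-shortest path and $\ell_p$-group Steiner tree. In *51st ICALP*, 2024.
17. Z. Nutov. Approximating minimum-cost connectivity problems via uncrossable bifamilies. *ACM Transactions on Algorithms*, 9(1), 2012.
18. M. Taziki and A. Vakilian. Approximation algorithms for multi-criteria network design problems. arXiv:2611.04742, 2026.
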